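# THE EXACT STEP SIZE CONDITION FOR STOCHASTIC APPROXIMATION WITH MIXINGALE DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that the output of a process at the setting $X_n$ is $Y_n=M(X_n)+Z_n$, where $M$ is a real function whose slopes lie between two positive constants. We seek the setting $\theta$ at which $M$ equals a target $Y_0$ by means of the rule $X_{n+1}=X_n-a_n(Y_n-Y_0)$. The positive gains $a_n$ are fixed in advance and have infinite sum. Comer [6] studied this rule assuming only that
$$E\{[E(Z_n\mid Z_1,\dots,Z_{n-m})]^2\}\le\zeta_m^2,\qquad \zeta_m\to0 .$$
Such a sequence is now called a mixingale. His Theorem 1 shows that $X_n\to\theta$ in mean square whenever $a_n\to0$. The gains need not be monotone or square summable, and $\zeta_m$ may decrease arbitrarily slowly. When $a_n$ tends to a small $a>0$, the theorem bounds the limiting mean square error.

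In this paper we determine how far that theorem can be improved. The main result, Theorem 2, is a necessary and sufficient condition on $\{a_n\}$ and $\{\zeta_m\}$ for convergence *with probability one* under all admissible disturbances. It covers every gain sequence tending to zero, every rate of decrease of $\zeta_m$, and moments of every order $1<p<\infty$. For second moments and nonincreasing gains it becomes
$$\sum_n a_n^2\Big(\sum_{0\le m<1/a_n}\frac{\zeta_m}{\sqrt{m+1}}\Big)^2<\infty . \tag{1}$$
Whenever the condition fails we construct disturbances, in general nonstationary, under which the procedure diverges with probability one. For irregular gains the order of the terms matters, so that in general no test of the form $\sum f(a_n)<\infty$ can be exact.

The proof rests on a maximal inequality for mixingales, given in Section 4. It is best possible, up to a factor depending only on $p$, for each individual choice of the weights and of $\{\zeta_m\}$. Sections 5 and 6 deduce the main result, and Section 7 specializes it. Section 8 shows that for gains $n^{-\alpha}$, $\frac12<\alpha<1$, stationarity does not allow (1) to be relaxed. In Section 9 we find the smallest possible version of Comer's error bound, up to absolute constants. Section 10 gives lower bounds for arbitrary control procedures.

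For martingale differences, the sufficiency of $\sum a_n^2<\infty$ is classical, as is that of $\sum a_n^{1+p/2}<\infty$ when $p\ge2$ (see Benaïm [1]). Nguyen, Nguyen, Nguyen and Maguluri [13] recently obtained a sharp threshold for power gains with martingale differences, using rare large shocks for the converse. They bound conditional moments, which gives a different threshold when $p>2$. For dependent disturbances, convergence theorems are due to Chen and White [5] for mixingales, to Kouritzin and Sadeghi [9] for long memory, and to Lauand and Meyn [11] for Markov noise. The reduction of convergence to sums over blocks is due to Kushner and Clark [10], and pathwise conditions of that kind are known to be necessary as well [16]. Our task is to decide when Comer's hypothesis implies such a condition.

The closest maximal inequalities are those of McLeish [12] and Hansen [8], which require $\zeta_m$ to decrease at a prescribed rate, and that of Peligrad and Utev [14], which concerns stationary sequences with equal weights. Davidson and de Jong [7] give sufficient conditions for strong laws with slower decrease. Berbee [2] and Rio [15] give sharp strong laws under mixing hypotheses. The new features here are the exact treatment of arbitrary weights and the matching example in every case.

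**2. The process and the control procedure.** The settings lie in a set $J$, which is either an interval $[X_*,X^*]$ of length $K>0$ or the whole line, in which case $K=\infty$. We assume that $M(\theta)=Y_0$ for some $\theta\in J$, and that
$$0<\beta_*\le\frac{M(x)-M(x')}{x-x'}\le\beta^*\qquad\text{for distinct }x,x'\in J. \tag{2}$$
The conditional law of $Z_n$ may depend on the past and on the settings.

A *control procedure* fixes $X_1\in J$ and takes each later setting to be a measurable function of the earlier settings and outputs. A process and a procedure together form a *system*. Following [6], a procedure is *of type P1* if $X_{n+1}$ is the point of $J$ nearest to $X_n-a_n(Y_n-Y_0)$, where the gains are nonrandom and
$$a_n>0,\qquad a_n\to a\ge0,\qquad \sum a_n=\infty . \tag{3}$$

We write $x_n=X_n-\theta$. The symbol $E_j$ denotes expectation given $Z_1,\dots,Z_j$, with $E_j=E$ for $j\le0$. Intervals of time are sets of consecutive integers.

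**3. The condition on the disturbances.** Fix $1<p<\infty$ and a nonincreasing sequence $\zeta_m\to0$ with $\zeta_0>0$.

CONDITION $C(p,\zeta)$. For all $0\le m<n$ we have $\|E_{n-m}Z_n\|_p\le\zeta_m$.

Comer's Condition C1 is the case $p=2$. Monotonicity of $\zeta_m$ is no restriction, since the left side is nonincreasing in $m$. By Jensen's inequality it suffices to verify the condition for any larger filtration.

Throughout the paper
$$q=\min(p,2),\qquad s=1-1/q,\qquad \delta_m=\zeta_m-\zeta_{m+1}.$$
Thus $s=\frac12$ in Comer's case. For a finitely supported sequence of weights $w_n\ge0$, $n\ge1$, define
$$N(w)=\sup_\pi\ \sum_n\sum_{m\ge0}w_n\,\delta_m\,\pi([n-m,n])^s, \tag{4}$$
where $\pi$ ranges over the probability distributions on the integers. If $w$ is supported by an interval $B$, moving the mass outside $B$ to the nearest point of $B$ decreases no term. Hence $N(w)$ is the maximum of a concave function on a finite dimensional simplex.

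We also need the function
$$h(x)=\sum_{m\ge0}\delta_m\min\{1,(m+1)x\}^s,\qquad x\ge0 . \tag{5}$$
It is continuous and nondecreasing, with $h(0)=0$, $h\le\zeta_0$, and $h(cx)\le c^sh(x)$ for $c\ge1$. Also $h(x)\ge\zeta_0x^s$ for $x\le1$. For an integer $L\ge1$, summation by parts gives
$$h(1/L)=L^{-s}\sum_{m<L}\zeta_m\{(m+1)^s-m^s\}.$$
Therefore, up to factors depending only on $p$,
$$h(x)\asymp x^s\sum_{0\le m<1/x}\zeta_m(m+1)^{s-1},\qquad 0<x\le1 . \tag{6}$$

LEMMA 1. (i) *If $\sum w_n\le A$ and $\max w_n\le\omega$, then $N(w)\le A\,h(\omega/A)$.*

(ii) *If $w$ is supported by $L$ consecutive integers, then $N(w)\ge2^{-s}h(1/L)\sum w_n$.*

(iii) *With $|w|_q=(\sum w_n^q)^{1/q}$, we have $\zeta_0|w|_q\le N(w)\le|w|_q\sum_m\delta_m(m+1)^s$.*

PROOF. For every $\pi$ we have $\sum_n\pi([n-m,n])\le m+1$. Hölder's inequality therefore bounds $\sum_nw_n\pi([n-m,n])^s$ both by $A^{1-s}\min\{A,(m+1)\omega\}^s$ and by $|w|_q(m+1)^s$. This gives the two upper bounds.

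For (ii), take $\pi$ uniform on the $L$ given integers and the $L$ preceding ones. Then $\pi([n-m,n])\ge\min(m+1,L)/(2L)$ whenever $w_n>0$. For the lower bound in (iii), take $\pi_n$ proportional to $w_n^q$ and use $\pi([n-m,n])\ge\pi_n$. ∎

**4. A maximal inequality and sequences that attain it.** Let $G$ denote a fair random sign if $p<2$, and a centered normal variable with $\|G\|_p=1$ if $p\ge2$.

THEOREM 1. *Let $w$ be a finitely supported nonnegative sequence.*

(a) *Condition $C(p,\zeta)$ implies*
$$\Big\|\max_t\Big|\sum_{n\le t}w_nZ_n\Big|\Big\|_p\le C_pN(w), \tag{7}$$
*where $C_p$ depends only on $p$. We may take $C_2=33$.*

(b) *There is a mean zero sequence satisfying $C(p,\zeta)$, with $Z_n=0$ whenever $w_n=0$, for which $\sum w_nZ_n$ has the law of $N(w)G$. In particular the $L^p$ norm of this sum is exactly $N(w)$.*

As in McLeish [12], we shall telescope conditional expectations and apply Hölder's inequality with auxiliary coefficients. His coefficients depend only on the lag. Ours are attached to intervals of time and are obtained from a maximizing distribution, as is the example in (b). We first record the property of the maximizer that both parts use.

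LEMMA 2. *Let $I_i$ be finitely or countably many nonempty subintervals of a finite interval $B$, and let $b_i>0$ with $\sum b_i<\infty$. Suppose that $\pi$ maximizes $\sum b_i\pi(I_i)^s$ among distributions on $B$, with maximum $V$. Then every $\pi(I_i)$ is positive, and*
$$D(t):=\sum_{i:\,t\in I_i}b_i\pi(I_i)^{-1/q}\le V,\qquad t\in B, \tag{8}$$
*with equality when $\pi_t>0$.*

PROOF. After merging equal intervals the family is finite. Replace $\pi$ by $(1-\epsilon)\pi$ plus a mass $\epsilon$ at $t$. If $\pi(I_i)=0$ and $t\in I_i$, the new value is at least $(1-\epsilon)^sV+b_i\epsilon^s$. This exceeds $V$ for small $\epsilon$, since $s<1$. Thus all $\pi(I_i)$ are positive.

The derivative of the value at $\epsilon=0$ is now $s\{D(t)-V\}$, and it cannot be positive. The assertion of equality follows from $\sum_t\pi_tD(t)=V$. ∎

PROOF OF THEOREM 1(a). Let $w$ be supported by $B=[1,T]$. We have $|EZ_n|\le\zeta_{n-1}$, so the unit mass at 1 in (4) shows that
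$$\sum w_n|EZ_n|\le N(w). \tag{9}$$

*Decomposition.* Let $r_k$ be the least $m\ge0$ with $\zeta_m\le2^{-k}\zeta_0$. Then $r_0=0$, and $r_k\ge1$ for $k\ge1$. For $k\ge1$ put
$$U_{nk}=w_n(E_{n-r_{k-1}}Z_n-E_{n-r_k}Z_n),\qquad I_{nk}=[n-r_k+1,n]\cap B .$$
For large $k$, either $r_k\ge n$ or $\zeta_{r_k}=0$, and in both cases $E_{n-r_k}Z_n=EZ_n$. Hence only finitely many $U_{nk}$ are nonzero, and $\sum_kU_{nk}=w_n(Z_n-EZ_n)$. Moreover $\|U_{nk}\|_p\le4w_n2^{-k}\zeta_0$.

For every nonnegative nondecreasing $\varphi$ we have
$$\sum_{k\ge1}2^{-k}\zeta_0\,\varphi(r_k-1)\le2\sum_m\delta_m\varphi(m). \tag{10}$$
It is enough to check this for the indicator of $\{m\ge j\}$. The left side is then a sum of distinct numbers $2^{-k}\zeta_0$ smaller than $\zeta_j$, while the right side is $2\zeta_j$.

Relabel the nonzero $U_{nk}$ as $U_i$ and their intervals as $I_i=[u_i,v_i]$. If there are none, (9) finishes the proof. Otherwise note that $E_tU_i=0$ for $t<u_i$ and $E_tU_i=U_i$ for $t\ge v_i$. Apply Lemma 2 with $b_i=\|U_i\|_p$. By (10), with $\varphi(m)=\pi([n-m,n])^s$, we have $V\le8N(w)$.

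*Choice of coefficients.* Put $\lambda_i=b_i\pi(I_i)^{-1/q}/V$. Then
$$\sum_{i:\,t\in I_i}\lambda_i\le1\quad(t\in B),\qquad \sum_i\lambda_i^{1-q}b_i^q=V^q . \tag{11}$$
By Hölder's inequality and the first relation, any real numbers $y_i$ satisfy
$$\Big(\sum_{i:\,t\in I_i}|y_i|\Big)^q\le\sum_i\lambda_i^{1-q}|y_i|^q . \tag{12}$$

With $U=\sum U_i$, the centered partial sums are
$$\sum_{n\le t}w_n(Z_n-EZ_n)=\sum_{i:\,v_i\le t}U_i=E_tU-\sum_{i:\,u_i\le t<v_i}E_tU_i . \tag{13}$$
We estimate the two terms on the right separately. Let $p'=p/(p-1)$.

*The second term.* Put $U_i^*=\max_t|E_tU_i|$. Doob's inequality gives $\|U_i^*\|_p\le p'b_i$. By (12),
$$\max_t\Big|\sum_{i:\,u_i\le t<v_i}E_tU_i\Big|^q\le\sum_i\lambda_i^{1-q}(U_i^*)^q .$$
The triangle inequality in $L^{p/q}$ and (11) show that the largest absolute value of the second term has $L^p$ norm at most $p'V$.

*The first term.* Let $d_t=E_t-E_{t-1}$ and $Q(W)=\{\sum_{t\in B}(d_tW)^2\}^{1/2}$. Burkholder's inequality [4] states that
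$$c_p'\|Q(W)\|_p\le\|W\|_p\le c_p''\|Q(W)\|_p$$
for every mean zero $W\in L^p$ with $E_TW=W$. The positive constants depend only on $p$, and both equal one when $p=2$.

Since $d_tU_i=0$ for $t\notin I_i$, (12) gives $|d_tU|^q\le\sum_i\lambda_i^{1-q}|d_tU_i|^q$. Taking the $\ell^{2/q}$ norm in $t$, we obtain
$$Q(U)^q\le\sum_i\lambda_i^{1-q}Q(U_i)^q .$$
Taking the $L^{p/q}$ norm and using (11) gives $\|U\|_p\le(c_p''/c_p')V$. By Doob's inequality, $\|\max_t|E_tU|\|_p\le p'(c_p''/c_p')V$.

Together with (9), these estimates prove (7) with $C_p=1+8p'(1+c_p''/c_p')$. ∎

PROOF OF THEOREM 1(b). We may suppose that $w\ne0$. Apply Lemma 2 to the intervals $I_{nm}=[n-m,n]\cap B$ and the numbers $b_{nm}=w_n\delta_m$, keeping only the pairs with $b_{nm}>0$. Now $V=N(w)$.

If $p<2$, let $\tau$ have distribution $\pi$, let $\kappa$ be an independent fair sign, and put $e_t=\kappa1\{\tau=t\}$. If $p\ge2$, put $e_t=\pi_t^{1/2}G_t$, where the $G_t$ are independent copies of $G$. In either case the $e_t$ are martingale differences for their own filtration, $\sum_te_t$ has the law of $G$, and
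$$\Big\|\sum_{t\in I}e_t\Big\|_p=\pi(I)^{1/q},\qquad I\subset B.$$
Define
$$Z_n=\sum_{m:\,b_{nm}>0}\delta_m\,\pi(I_{nm})^{-1/q}\sum_{t\in I_{nm}}e_t . \tag{14}$$
The $m$th term has norm $\delta_m$. If $m<r$, its conditional mean given $\{e_t:t\le n-r\}$ is zero. The corresponding conditional mean of $Z_n$ therefore has norm at most $\sum_{m\ge r}\delta_m=\zeta_r$, and $C(p,\zeta)$ holds.

Finally, $e_t=0$ when $\pi_t=0$. The case of equality in (8) gives
$$\sum_nw_nZ_n=\sum_tD(t)e_t=N(w)\sum_te_t .\qquad∎$$

**5. A bound along each path.** The nonlinearity of $M$ and the bounds on the settings can be handled by one summation by parts. Write $P_{j,n}=\prod_{i=j}^n(1-a_i\beta_*)$, an empty product being one.

LEMMA 3. *Consider a procedure of type P1 with $a_j\beta^*\le1$ for $r\le j\le n$. Then*
$$|x_{n+1}|\le P_{r,n}|x_r|+2\max_{r\le t\le n}\Big|\sum_{j=r}^tw_jZ_j\Big| \tag{15}$$
*holds both with $w_j=a_j$ and with $w_j=a_jP_{j+1,n}$.*

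PROOF. By (2), $M(X_j)-Y_0=\beta_jx_j$ for some $\beta_j\in[\beta_*,\beta^*]$. Projection on $J$ moves a point toward $\theta$ without passing it. Hence
$$x_{j+1}=c_j\{(1-a_j\beta_j)x_j-a_jZ_j\}$$
for some $c_j\in[0,1]$. On iterating, the coefficient of $x_r$ in $x_{n+1}$ lies in $[0,P_{r,n}]$. The coefficient of $-a_jZ_j$ is
$$g_j=c_j\prod_{i=j+1}^nc_i(1-a_i\beta_i).$$

Write $1-a_i\beta_i=\rho_i(1-a_i\beta_*)$ with $\rho_i\in[0,1]$. Then $g_j=P_{j+1,n}\,g_j'$, where $g_j'=c_j\prod_{i=j+1}^nc_i\rho_i$. Both $g_j$ and $g_j'$ lie in $[0,1]$ and are nondecreasing in $j$. For either choice of weights, summation by parts therefore gives
$$\Big|\sum_{j=r}^ng_ja_jZ_j\Big|\le\max_{r\le t\le n}\Big|\sum_{j=t}^nw_jZ_j\Big|,$$
and (15) follows. ∎

**6. Almost sure convergence of procedures of type P1.** In Sections 6, 7 and 8 the gains satisfy (3) with $a=0$. We call them *strongly consistent* if $X_n\to\theta$ with probability one in every resulting system that satisfies $C(p,\zeta)$.

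Divide time into blocks $B_k=(t_{k-1},t_k]$. Here $t_0=0$, and $t_k$ is the first integer for which the gains in $B_k$ have sum at least one. This sum is at most $A=1+\max a_n$. Let $N_k$ be the value of (4) when $w_n=a_n$ on $B_k$ and $w_n=0$ elsewhere.

THEOREM 2. *The gains are strongly consistent if and only if*
$$\sum_kN_k^p<\infty . \tag{16}$$
*If the series diverges, there is a mean zero sequence $\{Z_n\}$, satisfying $C(p,\zeta)$ and unaffected by the settings, with the following property. For every $J$, $M$ and $X_1$ as in Section 2, with probability one, $\{X_n\}$ is unbounded if $K=\infty$, and takes each of the values $X_*$ and $X^*$ infinitely often if $K<\infty$.*

Thus the criterion does not involve $\beta_*$, $\beta^*$ or $K$, and nothing is gained by assuming $M$ to be linear.

PROOF. Suppose that (16) holds, and put
$$\Delta_k=\max_{t\in B_k}\Big|\sum_{t_{k-1}<n\le t}a_nZ_n\Big|.$$
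Theorem 1(a) gives $\sum E\Delta_k^p<\infty$, so $\Delta_k\to0$ with probability one. For large $k$, Lemma 3 gives
$$|x_{t_k+1}|\le e^{-\beta_*}|x_{t_{k-1}+1}|+2\Delta_k,\qquad \max_{n\in B_k}|x_{n+1}|\le|x_{t_{k-1}+1}|+2\Delta_k .$$
The first inequality shows that $x_{t_k+1}\to0$. The second then shows that $x_n\to0$.

Now suppose that the series diverges. Put
$$R_k=\Big(\sum_{j\le k}N_j^p\Big)^{1/p},\qquad \epsilon_k=(N_k/R_k)^p.$$
Then $R_k\to\infty$ and $0<\epsilon_k\le1$. Also $\sum\epsilon_k=\infty$, because $\sum_{j<k\le l}\epsilon_k\ge1-(R_j/R_l)^p$.

Let $\{Z_n^{(k)}\}$ be the sequence supplied by Theorem 1(b) for the weights defining $N_k$. Let $\chi_k$ equal one with probability $\epsilon_k$ and zero otherwise. Take all these sequences and indicators to be mutually independent, and set
$$Z_n=\chi_k\epsilon_k^{-1/p}Z_n^{(k)},\qquad n\in B_k . \tag{17}$$

Use the filtration that reveals $\chi_k$ at the first time in $B_k$ and $Z_n^{(k)}$ at time $n$. Let $n\in B_k$. If $n-m\le t_{k-1}$, the conditional mean of $Z_n$ at time $n-m$ is zero. Otherwise it is the product of $\chi_k\epsilon_k^{-1/p}$, which has norm one, and an independent variable of norm at most $\zeta_m$. Thus $C(p,\zeta)$ holds.

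The block sums $S_k=\sum_{n\in B_k}a_nZ_n$ are independent. Each has the law of $\chi_kR_kG$, with $G$ independent of $\chi_k$. Since $G$ is symmetric and $P(G>\frac12)>0$, the second Borel–Cantelli lemma gives
$$\limsup S_k=+\infty,\qquad \liminf S_k=-\infty \tag{18}$$
with probability one.

If $K=\infty$, then
$$S_k=x_{t_{k-1}+1}-x_{t_k+1}-\sum_{n\in B_k}a_n\{M(X_n)-Y_0\}.$$
Hence $|S_k|\le(2+A\beta^*)\sup_n|x_n|$, and the supremum must be infinite.

If $K<\infty$ and $X_n\ne X_*$ for all large $n$, then eventually $X_{n+1}\le X_n-a_n(Y_n-Y_0)$. Summation gives $S_k\le K(1+A\beta^*)$ for large $k$, contrary to (18). The argument for $X^*$ is symmetric. ∎

**7. Special forms of the criterion.** For monotone gains the blocks and the maximization can both be removed.

COROLLARY 1. *Nonincreasing gains are strongly consistent if and only if $\sum a_nh(a_n)^p<\infty$.*

By (6), this is (1) when $p=2$. When $\zeta_m=0$ for $m\ge1$, it is $\sum a_n^p<\infty$ for $p\le2$ and $\sum a_n^{1+p/2}<\infty$ for $p\ge2$.

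PROOF. Let $\bar a_k$ be the first gain in $B_k$. This block contains at most $A/\bar a_{k+1}$ integers, so Lemma 1 gives
$$(2A)^{-s}h(\bar a_{k+1})\le N_k\le A\,h(\bar a_k).$$
Also $\sum_{n\in B_k}a_nh(a_n)^p$ lies between $h(\bar a_{k+1})^p$ and $A\,h(\bar a_k)^p$. Both series therefore converge exactly when $\sum h(\bar a_k)^p$ does. ∎

COROLLARY 2. *The gains $n^{-\alpha}$, $0<\alpha\le1$, are strongly consistent if and only if*
$$\alpha>\frac1{1+ps}\qquad\text{and}\qquad\sum_{m\ge1}m^{1/\alpha-2}\zeta_m^p<\infty . \tag{19}$$

PROOF. Put $\nu=(1/\alpha-1)/p$. The number of gains in $(2^{-j-1},2^{-j}]$ is of order $2^{j/\alpha}$. The condition of Corollary 1 is therefore that $\{2^{j\nu}h(2^{-j})\}$ belong to $\ell^p$. By (5),
$$\max\{2^{-js}\zeta_0,\ \zeta_{2^j}\}\le h(2^{-j})\le2^{-js}\zeta_0+2^s\sum_{i=0}^j2^{-(j-i)s}\zeta_{2^i}.$$
The lower bound makes it necessary that $\nu<s$ and $\{2^{j\nu}\zeta_{2^j}\}\in\ell^p$. The upper bound makes these conditions sufficient, since convolution with the summable sequence $2^{-j(s-\nu)}$ preserves $\ell^p$. By condensation they are equivalent to (19). ∎

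Take $\alpha=1$, $M(x)=x$, $Y_0=0$ and $K=\infty$. Then $-X_{n+1}$ is the average of $Z_1,\dots,Z_n$. Hence *the strong law of large numbers holds for all sequences satisfying $C(p,\zeta)$ if and only if $\sum\zeta_m^p/m<\infty$.*

We next return to the requirement of square summability, which Comer was able to omit.

COROLLARY 3. *Let $p=2$.*

(a) *Strong consistency requires $\sum a_n^2<\infty$.*

(b) *All square summable gain sequences are strongly consistent if and only if $\sum\zeta_m(m+1)^{-1/2}<\infty$.*

(c) *For any given $\{\zeta_m\}$, every square summable gain sequence has a strongly consistent rearrangement.*

For example, let $\zeta_m=\{\log(m+2)\}^{-1/2}$. The gains $1/n$ fail in their natural order, but the same gains succeed in another order.

PROOF. Put $\sigma=\sum\delta_m(m+1)^{1/2}$. By monotone convergence $h(x)/\sqrt x\to\sigma$ as $x\to0$. By (6), $\sigma$ is finite exactly when the series in (b) converges. Part (a) and the sufficiency in (b) now follow from Lemma 1(iii).

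If $\sigma=\infty$, choose $y_j\downarrow0$ with $y_j^2\le2^{-j}$ and $h(y_j)^2\ge2^jy_j$. Form a gain sequence by repeating each $y_j$ until the sum of its squares lies in $[2^{-j},2^{1-j}]$. Then $\sum a_n^2<\infty$ and $\sum a_nh(a_n)^2=\infty$. Since $h$ is bounded, we also have $\sum a_n=\infty$. Corollary 1 completes (b).

For (c), set aside an infinite subsequence of the gains with finite sum, and call the others $b_1,b_2,\dots$. Choose $l_i\ge2$ with $b_i\zeta_{l_i}\le2^{-i}$. Place $b_i$ at time $n_i=l_1+\dots+l_i$, with $n_0=0$, and fill the remaining times with the reserved gains. For every $\pi$,
$$\sum_m\delta_m\pi([n_i-m,n_i])^{1/2}\le\zeta_0\,\pi((n_{i-1},n_i])^{1/2}+\zeta_{l_i}.$$
The intervals on the right are disjoint. Schwarz's inequality therefore gives, for the rearranged sequence,
$$N_k\le\zeta_0\Big(\sum_{n_i\in B_k}b_i^2\Big)^{1/2}+f_k .$$
Here $f_k$ is the sum of the numbers $b_i\zeta_{l_i}$ with $n_i\in B_k$, plus $\zeta_0$ times the sum of the reserved gains in $B_k$. Since $\sum f_k<\infty$, (16) holds. ∎

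**8. A stationary example.** The disturbances (17) are not stationary. For power gains with $1/(1+ps)<\alpha<1$, however, the criterion remains necessary for stationary disturbances taking only two values. We use the familiar device of a renewal process with long intervals; compare the sharpness results of Berbee [2].

THEOREM 3. *Let $a_n=n^{-\alpha}$ with $0<\alpha<1$, let $\theta$ be interior to $J$, and suppose that $\sum m^{1/\alpha-2}\zeta_m^p=\infty$. There is a strictly stationary mean zero sequence with values $\pm\zeta_1$ which satisfies $C(p,\zeta)$ and for which $P(X_n\to\theta)=0$.*

PROOF. Put $f_j=(\zeta_{2^j}^p-\zeta_{2^{j+1}}^p)/\zeta_1^p$ for $j\ge0$, so that $\sum f_j=1$. Partition the integers by a stationary renewal process whose interval length $T$ has $P(T=2^j)$ proportional to $2^{-j}f_j$. Then $ET<\infty$, and the interval covering a given time has length $2^j$ with probability $f_j$. On each interval let $Z_n$ equal $\zeta_1$ times an independent fair sign.

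Condition on the partition and on the signs of the intervals begun by time $n-m$. The conditional mean of $Z_n$ vanishes unless the interval covering $n$ is longer than $m$. That event has probability at most $\zeta_m^p/\zeta_1^p$. Hence $C(p,\zeta)$ holds.

Since $\alpha<1$, the number $2^{j(1/\alpha-1)}$ is comparable to $\sum_{i\le j}2^{i(1/\alpha-1)}$. Interchanging summations shows that $ET^{1/\alpha}$ is at least a positive multiple of $\sum_i2^{i(1/\alpha-1)}\zeta_{2^i}^p$, which is infinite. By the second Borel–Cantelli lemma, the successive lengths $T_i$ after time zero satisfy $\limsup T_i/i^\alpha=\infty$ with probability one. The $i$th interval begins at a time asymptotic to $iET$. It follows that the sums of the gains over these intervals are unbounded.

If $X_n\to\theta$, then eventually no projection occurs and $|M(X_n)-Y_0|\le\zeta_1/2$. Across each late interval the setting then moves by at least $\zeta_1/2$ times the sum of the gains in it. This contradicts convergence. ∎

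**9. The mean square error when $a$ is small.** From now on $p=2$. For fixed $\beta_*$, $\beta^*$ and $K$, the bound $\eta(a)$ in equation (16) of [6] has the order of $\min_m\{a(m+1)+\zeta_{m+1}\}$. We show that the correct quantity is
$$\eta^*(a)=\min\{K^2,\ h(a\beta_*)^2/\beta_*^2\}. \tag{20}$$

THEOREM 4. *Consider a procedure of type P1 with $0\le a<1/\beta^*$.*

(a) *Condition $C(2,\zeta)$ implies $\limsup E(X_n-\theta)^2\le66^2\,\eta^*(a)$.*

(b) *There is a process satisfying $C(2,\zeta)$ for which $\limsup E(X_n-\theta)^2\ge\eta^*(a)/432$. In this process $M$ is linear with slope $\beta_*$, and $\{Z_n\}$ is a stationary Gaussian moving average of finite order.*

The upper slope $\beta^*$ enters only through the restriction on $a$. For (b) we use the standard comparison of two hypotheses. Let $\theta_0$ be the midpoint of $J$, or zero if $K=\infty$. Given an integer $L\ge1$, put
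$$l_m=\min(m+1,L),\qquad d=\tfrac12\min\{K,\ h(1/L)/\beta_*\}.$$
With independent standard normal variables $\xi_j$, consider the two processes
$$M(x)=Y_0+\beta_*(x-\theta),\qquad\theta=\theta_0\pm d,\qquad Z_n=\sum_m\delta_ml_m^{-1/2}\sum_{j=0}^{l_m-1}\xi_{n-j}. \tag{21}$$
They satisfy $C(2,\zeta)$ by the argument following (14).

LEMMA 4. *Let $\hat\theta$ be a fixed measurable function of $L$ consecutive values of $W_n=Z_n-\beta_*\theta$. For at least one of the processes (21) we have $\|\hat\theta-\theta\|_2\ge d/3$.*

PROOF. The coefficients of the moving average have sum $c=\sqrt L\,h(1/L)$. Thus $\hat\theta$ is a fixed function of $2L-1$ of the variables $\xi_j\mp\beta_*d/c$. These have identity covariance and mean vector $\mp v$, where $|v|=\sqrt{2L-1}\,\beta_*d/c<1$.

Every test between the two laws has average error probability at least $P(\xi_0>1)>1/9$. Apply this to the test based on the sign of $\hat\theta-\theta_0$. Whenever that test errs, $|\hat\theta-\theta|\ge d$. ∎

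PROOF OF THEOREM 4. Take $\epsilon>0$ with $a+\epsilon<1/\beta^*$, and choose $r$ so that $a_j\le a+\epsilon$ for $j\ge r$. By (2) and induction, $\|x_r\|_2<\infty$. The weights $w_j=a_jP_{j+1,n}$, $r\le j\le n$, are at most $a+\epsilon$. Their sum is at most $1/\beta_*$, because $\beta_*w_j=P_{j+1,n}-P_{j,n}$. Lemma 3, Theorem 1(a) and Lemma 1(i) give
$$\|x_{n+1}\|_2\le P_{r,n}\|x_r\|_2+66\,h((a+\epsilon)\beta_*)/\beta_* .$$
Let $n\to\infty$ and then $\epsilon\to0$. Since also $|x_n|\le K$, this proves (a).

In (b) we may assume that $a>0$. Use (21) with $L=\lceil2/(a\beta_*)\rceil\le3/(a\beta_*)$, so that $d^2\ge\eta^*(a)/12$. Let $R$ be the larger of the two values of $\limsup\|x_n\|_2$.

Let $X'_{n+1}$ be the setting obtained by restarting the recursion from $\theta_0$ at time $n-L+1$. It is a fixed function of $W_{n-L+1},\dots,W_n$. Projection does not increase distances, so for large $n$
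$$|X'_{n+1}-X_{n+1}|\le P_{n-L+1,n}\,|X_{n-L+1}-\theta_0| .$$
The product on the right tends to $(1-a\beta_*)^L\le e^{-2}<1/7$. Applying Lemma 4 to $X'_{n+1}$, we obtain $d/3\le R+(R+d)/7$. Hence $R\ge d/6$, which proves (b). ∎

**10. General control procedures.** One might hope to improve on these results by leaving the class P1. The next theorem rules this out in two respects.

THEOREM 5. *Let any control procedure be given.*

(a) *For each $\{\zeta_m\}$ and each $n\ge1$, one of the processes (21) with $L=n$ has*
$$E(X_{n+1}-\theta)^2\ge\tfrac1{36}\min\{K^2,\ h(1/n)^2/\beta_*^2\}.$$

(b) *There is a process with linear $M$ and bounded mean zero disturbances, satisfying $C(2,\zeta)$ for some $\zeta_m\to0$, for which $P(X_n\to\theta)<1$.*

The order in (a) is attained for all $\{\zeta_m\}$ at once by the procedure of type P1 with $a_n=1/(\beta_*n+\beta^*)$. Indeed these gains have $a_jP_{j+1,n}=a_n$ and $P_{1,n}=\beta^*a_n$. The argument for Theorem 4(a) therefore gives
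$$\|x_{n+1}\|_2\le\frac{\beta^*|x_1|}{\beta_*n}+\frac{66\,h(1/n)}{\beta_*},$$
and the first term is asymptotically negligible because $h(1/n)\ge\zeta_0n^{-1/2}$. Part (b) shows that almost sure convergence, in contrast, cannot be guaranteed without some knowledge of $\{\zeta_m\}$.

PROOF. Let $M(x)=Y_0+\beta_*(x-\theta)$ and $W_n=Z_n-\beta_*\theta$, so that $Y_n=Y_0+\beta_*X_n+W_n$. By induction $X_{n+1}$ is a function of $W_1,\dots,W_n$, and this function does not depend on $\theta$. Part (a) is now Lemma 4.

Suppose that (b) is false, and fix distinct $\theta_1,\theta_2\in J$. Let $\{y_n\}$ be a numerical sequence that eventually equals $-\beta_*\theta_2$. With a fair sign $\kappa$, the process with $\theta=\theta_2$ and $Z_n=\kappa(y_n+\beta_*\theta_2)$ is of the kind described in (b). It has $\{W_n\}=\{y_n\}$ with probability at least $\frac12$. The settings produced by every such sequence must therefore tend to $\theta_2$.

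Now take $\theta=\theta_1$. Let the $\chi_k$ be independent, equal to $1$ and to $-1$ with probability $1/(2k)$ each, and zero otherwise. Put $Z_n=\beta_*(\theta_1-\theta_2)\chi_k$ on the $k$th of a sequence of consecutive intervals. When $\chi_k=1$ we have $W_n=-\beta_*\theta_2$ throughout that interval.

Only finitely many histories can precede the $k$th interval. We can therefore choose the lengths successively so that, whenever $\chi_k=1$, the last setting in the $k$th interval is within $|\theta_1-\theta_2|/2$ of $\theta_2$. With probability one this happens infinitely often, so $X_n$ does not tend to $\theta_1$. But $C(2,\zeta)$ holds with $\zeta_m=\sup_{n>m}\|Z_n\|_2\to0$. This is a contradiction. ∎

**11. Examples.** Table 1 compares the bound of [6] with (20) as $a\to0$, the other parameters being fixed and $\gamma>0$. The entries for $\eta^*$ follow from (6). The last column follows from Corollary 2 and lists the exponents $0<\alpha\le1$ for which the gains $n^{-\alpha}$ are strongly consistent. Convergence in mean square holds in every row for all such exponents.

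TABLE 1. *Orders of the error bounds and admissible exponents for $p=2$*

| $\zeta_m$ | $\eta(a)$ of [6] | Best possible, $\eta^*(a)$ | Strongly consistent exponents |
|---|---|---|---|
| $\{\log(m+2)\}^{-\gamma}$, $\gamma\le\frac12$ | $\{\log(1/a)\}^{-\gamma}$ | $\{\log(1/a)\}^{-2\gamma}$ | none |
| $\{\log(m+2)\}^{-\gamma}$, $\gamma>\frac12$ | $\{\log(1/a)\}^{-\gamma}$ | $\{\log(1/a)\}^{-2\gamma}$ | $\alpha=1$ |
| $(m+1)^{-\gamma}$, $\gamma<\frac12$ | $a^{\gamma/(1+\gamma)}$ | $a^{2\gamma}$ | $\alpha>1/(1+2\gamma)$ |
| $(m+1)^{-1/2}$ | $a^{1/3}$ | $a\log^2(1/a)$ | $\alpha>\frac12$ |
| $(m+1)^{-\gamma}$, $\gamma>\frac12$ | $a^{\gamma/(1+\gamma)}$ | $a$ | $\alpha>\frac12$ |
| $e^{-\gamma m}$ | $a\log(1/a)$ | $a$ | $\alpha>\frac12$ |

These are worst case statements about the distance of the setting from $\theta$. For a particular correlated process, a fixed positive gain may still give a smaller output variance than gains tending to zero, as discussed by Box and Jenkins [3] and in [6].
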